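# Reciprocity of trans-ancestry genetic prediction with unbalanced data resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which patterns of prediction accuracy can arise from linkage disequilibrium (LD) differences among populations. Let $G_{ij}$ be the accuracy in population $j$ of the best genetic predictor trained on a genome-wide association study (GWAS) of $n_i$ individuals from population $i$. We prove that, asymptotically and away from jumps of the learning curves,

$$
(1-G_{12}^2)^{n_2}(1-G_{21}^2)^{n_1}\ \ge\ (1-G_{11}^2)^{n_1}(1-G_{22}^2)^{n_2}
$$

for general LD matrices and general polygenic effect distributions. Two populations therefore cannot both gain by exchanging their GWAS. With $K$ populations there is one inequality for each permutation. Apart from the heritability bounds, these are the only constraints: LD differences alone can approximate every accuracy table that satisfies them. A log-loss version covers binary and ordinal traits and arbitrarily dependent effects. We also find the exact set of trans-ancestry genetic correlations compatible with a given table when LD is unknown.

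**Keywords.** Data heterogeneity; GWAS; High-dimensional prediction; Mutual information; Trans-ancestry genetic correlation.

## 1 Introduction

Genetic predictors usually lose accuracy outside the population in which they were trained (Martin et al., 2019). Some of the loss comes from differences in genetic effects, which the trans-ancestry genetic correlation summarizes (Brown et al., 2016). Much of it comes from differences in LD and allele frequency (Wang et al., 2020).

Zhao, Yang and Zhu (2022), hereafter ZYZ, computed the limiting accuracy of the marginal score under LD heterogeneity. When variants greatly outnumber samples, they found that cross-population accuracy lies below the better of the two within-population accuracies. They also found that LD mismatch can help. With UK Biobank LD and about as many samples as variants, their formula can give a European-trained score slightly higher accuracy in Asians than in Europeans. This raises a question about the whole table of accuracies. *Can LD mismatch help in both directions at once, and which tables are possible?*

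Two difficulties arise. First, the available formulas concern specific linear estimators, such as the marginal score or ridge regression (ZYZ; Patil et al., 2024; Wu et al., 2026). A comparison of populations should use the best predictor, which is nonlinear for most genetic architectures. Reeves and Pfister (2019) and Barbier et al. (2019) determined its performance for one population with independent variants and i.i.d. effects.

Second, information theory supplies no general law of this kind. With one training observation per population, the inequality we seek is Question Q2 of Kireeva and Mourrat (2023). They proved it for additive Gaussian channels and disproved it for general channels, including binary ones. They also showed that the associated concavity of mutual information can fail in a large-system limit.

We show that for GWAS this concavity holds asymptotically, whatever the LD matrices, the effect distribution and the link from liability to phenotype. It yields the reciprocity law, and a bound on cross-population accuracy in terms of within-population learning curves. A matching construction then identifies all attainable tables. To our knowledge, neither the law nor its converse was known.

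Section 2 sets up the model. Section 3 gives the law and its converse. Section 4 treats genetic correlation, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Modeling framework

### 2.1 Model setups and assumptions

Consider a fixed number $K$ of populations with the same $p$ variants. An individual from population $k$ has genotype and phenotype

$$
x=\Sigma_k^{1/2}x_0,\qquad y=g_k(x^T\beta_k+\epsilon),\qquad \epsilon\sim N(0,\sigma_k^2),\quad \sigma_k^2=1-h_k^2 .
$$

The heritability $h_k^2\in(0,1)$ and the Borel function $g_k$ are fixed. The identity function gives a quantitative trait, and a step function gives a binary or ordinal trait. The effects $\beta=(\beta_1,\ldots,\beta_K)$ are random. All genotypes and errors are independent of each other and of $\beta$.

Models are indexed by $N\to\infty$. We write $D_k(t)$ for the genotypes and phenotypes of $\lfloor tN\rfloor$ individuals from population $k$.

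**Condition 1.**

(a) Each $\Sigma_k$ is deterministic and positive definite, and $E\beta_k^T\Sigma_k\beta_k=h_k^2$.

(b) The entries of $x_0$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. Either this law is Gaussian, or $\|\Sigma_k^{1/2}\beta_k\|_\infty\to0$ in probability for every $k$.

Condition 1 does not restrict $p$ or the dependence among effects. For statements about squared correlations we add a polygenic model close to that of ZYZ.

**Condition 2.** Each $g_k$ is the identity, and there are constants $0<c<C$ for which the following hold.

(a) We have $c\le p/N\le C$. Each $\Sigma_k$ has unit diagonal and eigenvalues in $[c,C]$.

(b) The variants fall into groups of size at most $C$, and effects in different groups are independent. Moreover, $E\beta_{kl}=0$ and $E\beta_{kl}^4\le C/p^2$.

Condition 2 gives $E\|\Sigma_k^{1/2}\beta_k\|_4^4=O(1/p)$, so the last requirement of Condition 1(b) is then automatic.

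### 2.2 Within- and cross-population accuracy

Let $(x,y)$ be a new individual from population $j$. For a quantitative trait, the best predictor based on $D_i(t)$ is $\hat y=x^TE\{\beta_j\mid D_i(t)\}$. With i.i.d. Gaussian effects it is a ridge predictor. Its squared correlation with $y$ is

$$
G_{ij}^2(t)=E\hat y^2=1-E(y-\hat y)^2\in[0,h_j^2].
$$

No other function of $x$ and $D_i(t)$ has a larger squared correlation.

For a general trait we use the conditional mutual information

$$
\ell_{ij}(t)=I\{\beta;y\mid x,D_i(t)\}.
$$

This is the expected log loss of the best probabilistic prediction, minus that of an oracle who knows $\beta$. We call $\ell_{kk}(\cdot)$ and $G_{kk}^2(\cdot)$ the learning curves of population $k$.

## 3 Reciprocity of genetic-predicted traits

### 3.1 A law for general LD and genetic architecture

**Theorem 1.** *Under Condition 1, the following hold as $N\to\infty$.*

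*(a) For all $i,j$, all $0\le t'<t$ and all $u\ge0$,*

$$
\int_0^u\{\ell_{jj}(v)-\ell_{ij}(t')\}\,dv\ \le\ \int_0^t\{\ell_{ii}(v)-\ell_{ii}(t)\}\,dv+o(1).\tag{1}
$$

*(b) For all $0\le t_k'<t_k$ and every permutation $\tau$ of $\{1,\ldots,K\}$,*

$$
\sum_j t_j\,\ell_{\tau(j)j}(t'_{\tau(j)})\ \ge\ \sum_j t_j\,\ell_{jj}(t_j)-o(1).\tag{2}
$$

*(c) If Condition 2 also holds, then (1) and (2) remain true with every $\ell_{ij}$ replaced by $\log(1-G_{ij}^2)$.*

Part (b) says that reassigning the GWAS among the populations cannot lower the total loss, when each population is weighted by its own sample size. The arbitrarily small gap between $t'$ and $t$ allows for learning curves that jump, as they can for sparse effects. Where the limiting learning curves are continuous, the gap can be removed. With $K=2$, part (c) then gives the inequality in the abstract.

Part (a) bounds transfer using within-population quantities only. For quantitative traits, taking $u=t$ gives

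$$
\frac{1-G_{ij}^2(t')}{1-G_{ii}^2(t)}\ \ge\ \exp\Big\{\frac1t\int_0^t\log\frac{1-G_{jj}^2(v)}{1-G_{ii}^2(v)}\,dv\Big\}-o(1).
$$

Suppose the learning curves are continuous and population $j$ is harder to learn than population $i$, in the sense that this integral has a positive limit. Then the predictor from $i$ must lose accuracy in $j$, however the eigenvectors of $\Sigma_i$ and $\Sigma_j$ are aligned.

### 3.2 The possible effects of LD heterogeneity

Fix $t_1,\ldots,t_K>0$ and the heritabilities. Call a matrix $r=(r_{ij})$ *attainable* if, for every $\varepsilon>0$, there are $\delta>0$ and a sequence of models satisfying Conditions 1 and 2 such that

$$
\limsup_{N\to\infty}|G_{ij}^2(t)-r_{ij}|\le\varepsilon\qquad\text{for all } i,j \text{ and } t\in[(1-\delta)t_i,t_i].
$$

**Theorem 2.** *A matrix $r$ is attainable if and only if $0\le r_{ij}\le h_j^2$ for all $i,j$, and*

$$
\prod_j(1-r_{\tau(j)j})^{t_j}\ \ge\ \prod_j(1-r_{jj})^{t_j}\qquad\text{for every permutation }\tau.\tag{3}
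$$

*Every such matrix is attainable with Gaussian genotypes, block-diagonal LD with bounded blocks, one causal variant per block, and $\beta_1/h_1=\cdots=\beta_K/h_K$.*

Thus every table that can arise from population-specific effects can also arise from LD differences with all genetic correlations equal to one.

For two populations, the largest possible $r_{12}$ given the diagonal is

$$
\min\big\{h_2^2,\ 1-(1-r_{22})(1-r_{11})^{t_1/t_2}\big\}.\tag{4}
$$

It is attained when $r_{21}=0$.

## 4 Genetic correlation without LD information

ZYZ recover the genetic correlation from an accuracy by estimating moments of the LD matrices. We ask what the accuracies imply when no such moments are available. Let $K=2$ and $\bar\beta_k=\beta_k/h_k$.

**Condition 3.** The vectors $\bar\beta_1$ and $\bar\beta_2$ have the same law. For a constant $\varphi$, we have $E(\bar\beta_2\mid\bar\beta_1)=\varphi\bar\beta_1$ and $E(\bar\beta_1\mid\bar\beta_2)=\varphi\bar\beta_2$.

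This covers bivariate normal effects on a shared random set of causal variants. Under Conditions 1–3, the genetic-effect correlation $\beta_1^T\beta_2/(\|\beta_1\|\|\beta_2\|)$ of ZYZ tends to $\varphi$ in probability, by the law of large numbers.

**Theorem 3.** *Let $0<|\varphi|\le1$ and $0\le r_{ij}\le h_j^2$. The table $r$ is attainable under Condition 3 if and only if $r_{12}\le\varphi^2h_2^2$, $r_{21}\le\varphi^2h_1^2$, and*

$$
\Big(1-\frac{r_{12}}{\varphi^2}\Big)^{t_2}\Big(1-\frac{r_{21}}{\varphi^2}\Big)^{t_1}\ \ge\ (1-r_{11})^{t_1}(1-r_{22})^{t_2}.\tag{5}
$$

These constraints weaken as $|\varphi|$ grows. An accuracy table therefore gives a sharp lower bound on $|\varphi|$, and never an upper bound below one. The theorem concerns accuracies only. Other statistics, such as the slope of the phenotype on the score, can carry further information.

## 5 Numerical examples

The following examples are exact calculations with equal sample sizes $n$ and a common heritability $h^2$.

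**A gain in one direction.** Let $h^2=0.5$ and $r_{11}=r_{22}=0.2$. By (4), $r_{12}$ can be as large as $0.36$, in which case $r_{21}=0$. The two cross-population values cannot both exceed $0.2$.

**A bound on genetic correlation.** Let $h^2=0.5$, $r_{11}=0.3$, $r_{22}=0.2$ and $r_{12}=r_{21}=0.15$. Then (5) reads $\varphi^2\ge0.15/(1-\sqrt{0.56})$. The compatible values of $|\varphi|$ run from about $0.772$ to $1$.

**Marginal scores violate reciprocity.** Take shared i.i.d. effects, let $p/n\to\omega$, and put $\overline{\rm tr}=p^{-1}{\rm tr}$. By Theorem 1 of ZYZ, the squared accuracy of the marginal score from $i$ to $j$ is asymptotically

$$
h^2\,\frac{\{\overline{\rm tr}(\Sigma_i\Sigma_j)\}^2}{\overline{\rm tr}(\Sigma_i^2\Sigma_j)+(\omega/h^2)\,\overline{\rm tr}(\Sigma_i\Sigma_j)} .
$$

In each population, place a fraction $1/d$ of the variants in blocks of size $d$ with pairwise correlation $1/2$, and leave the others uncorrelated. Use disjoint sets of variants in the two populations. For $i\ne j$,

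$$
\overline{\rm tr}(\Sigma_i\Sigma_j)=1,\qquad \overline{\rm tr}(\Sigma_i^2\Sigma_j)=\overline{\rm tr}(\Sigma_i^2)<5/4,\qquad \overline{\rm tr}(\Sigma_i^3)\ge d/8 .
$$

Both cross-population values exceed $h^2/(5/4+\omega/h^2)$, while both within-population values are below $25h^2/(2d)$. For every $\omega$ and large $d$, both populations gain by exchanging marginal scores.

This does not conflict with the comparison in ZYZ, which takes $\omega$ large for fixed LD. In that regime, the first-order term of (3) is the inequality $2\,\overline{\rm tr}(\Sigma_1\Sigma_2)\le\overline{\rm tr}(\Sigma_1^2)+\overline{\rm tr}(\Sigma_2^2)$.

## 6 Discussion

LD heterogeneity can produce any table of optimal accuracies in which giving each population its own GWAS is the best assignment, and no other table. Only the diagonal predictors need to be optimal for (3) to hold, because weaker off-diagonal scores increase its left side. Within the model, a stable violation of (3) thus shows that some within-population score can be improved.

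The results have limits. They are asymptotic and give no rate. They assume Gaussian errors, random sampling and observed causal variants. The LD matrices in Theorem 2 are artificial, and their block size and the ratio $p/N$ depend on the table and the tolerance. We have not determined the attainable tables for a prescribed effect distribution, such as the Gaussian.

## Appendix A: main proofs

For $\mathbf t\in[0,\infty)^K$, let $F_N(\mathbf t)=N^{-1}I\{\beta;D_1(t_1),\ldots,D_K(t_K)\}$. The three propositions in this appendix are proved in Appendix B.

**Proposition S1.** *Under Condition 1, for all $\mathbf t,\mathbf u\in[0,\infty)^K$ and $\delta\in[0,1]$,*

$$
\Delta_N:=F_N\{(1-\delta)\mathbf t+\delta\mathbf u\}-(1-\delta)F_N(\mathbf t)-\delta F_N(\mathbf u)\ \ge\ -o(1).
$$

**Proposition S2.** *Under Conditions 1 and 2, put $\tilde\ell_{ij}=\frac12\log\{(1-G_{ij}^2)/\sigma_j^2\}$. Then $\ell_{ij}\le\tilde\ell_{ij}$. Moreover, $\tilde\ell_{jj}(t'')\le\ell_{jj}(t)+o(1)$ whenever $t<t''$.*

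**Proof of Theorem 1.** Observations are independent given $\beta$, so the information in a new observation decreases as more data are conditioned on. By the chain rule, $F_N(t\mathbf 1_i)=\int_0^t\ell_{ii}+O(1/N)$, where $\mathbf 1_i$ is the $i$th unit vector. Write $t'=(1-\delta)t$. Up to $o(1)$ terms, Proposition S1 and this monotonicity give

$$
\begin{aligned}
(1-\delta)F_N(t\mathbf 1_i)+\delta F_N(u\mathbf 1_j)&\le F_N(t'\mathbf 1_i+\delta u\mathbf 1_j)\\
&\le F_N(t'\mathbf 1_i)+\delta u\,\ell_{ij}(t')\\
&\le F_N(t\mathbf 1_i)-\delta t\,\ell_{ii}(t)+\delta u\,\ell_{ij}(t').
\end{aligned}
$$

Rearranging and dividing by $\delta$ gives (1). For (2), take $i=\tau(j)$, $t=t_i$, $t'=t_i'$ and $u=t_j$, and sum over $j$. The integrals of the learning curves cancel.

For (c), the curves are bounded and monotone, so Proposition S2 implies $\int_0^t(\tilde\ell_{kk}-\ell_{kk})\to0$. Apply (1) with $t$ replaced by some $t_*\in(t',t)$. Use $\ell_{ij}(t')\le\tilde\ell_{ij}(t')$ and $\ell_{ii}(t_*)\ge\tilde\ell_{ii}(t)-o(1)$, and let $t_*\uparrow t$. This proves (1) for $\tilde\ell$, and hence also (2). The terms $\log\sigma_k^2$ cancel. ∎

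For the converse, let $S$ range over all subsets of $\{1,\ldots,K\}$. An *up-set* is a possibly empty family $\mathcal U$ of subsets that is closed under taking supersets. Put $\mathcal U_i=\{S:i\in S\}$. Given weights $\eta_S\ge0$ and $w_{jS}\ge0$ with $\sum_Sw_{jS}=h_j^2$, define

$$
\eta(\mathcal U)=\sum_{S\in\mathcal U}\eta_S,\qquad w_j(\mathcal U)=\sum_{S\in\mathcal U}w_{jS},\qquad V_j(\mathcal U)=-\frac{t_j}2\log\{1-w_j(\mathcal U)\}-\eta(\mathcal U).
$$

**Proposition S3.** *Suppose all $\eta_S$, $w_{j\emptyset}$ and $w_{j\{j\}}$ are positive. Suppose also that, for each $j$, $\mathcal U_j$ is the unique maximizer of $V_j$ over up-sets. Then $r_{ij}=w_j(\mathcal U_i)$ is attainable by models of the kind described in Theorem 2.*

**Proof of Theorem 2.** Necessity follows from Theorem 1(c) on letting $\varepsilon\to0$.

For sufficiency, put $a_{ij}=-(t_j/2)\log(1-r_{ij})\ge0$. The set of tables attainable by the stated models is closed, and multiplying all $a_{ij}$ by a constant slightly below one preserves (3). We may therefore assume $r_{ij}<h_j^2$.

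Inequality (3) says that the identity is a maximum-weight matching for $(a_{ij})$. By linear programming duality for bipartite matching (see Shapley and Shubik, 1971), there are $c_i,d_j\ge0$ with

$$
c_i+d_j\ge a_{ij},\qquad c_j+d_j=a_{jj}.
$$

Choose $M$ larger than every $c_i$ and every $-(t_j/2)\log(1-h_j^2)$. With $|\cdot|$ denoting Lebesgue measure, set

$$
\eta_S=\big|\{v\in(0,M):\{i:c_i\ge v\}=S\}\big|,\qquad w_{jS}=\big|\{v\in(0,h_j^2):\{i:r_{ij}\ge v\}=S\}\big|.
$$

Then $\eta(\mathcal U_i)=c_i$, $w_j(\mathcal U_i)=r_{ij}$ and $V_j(\mathcal U_j)=d_j\ge0$.

We claim that $\mathcal U_j$ maximizes $V_j$. If $w_j(\mathcal U)=0$, then $V_j(\mathcal U)\le0$. Otherwise, the sets with $w_{jS}>0$ form a chain; let $S$ be its smallest member in $\mathcal U$. If $S=\emptyset$, then $\eta(\mathcal U)=M$ and $V_j(\mathcal U)<0$. If $S\neq\emptyset$, then

$$
w_j(\mathcal U)=\min_{i\in S}r_{ij},\qquad \eta(\mathcal U)\ge\min_{i\in S}c_i .
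$$

Taking $i\in S$ with the smallest $c_i$ gives $V_j(\mathcal U)\le a_{ij}-c_i\le d_j$, which proves the claim.

It remains to break ties. First replace $w_{jS}$ by $(1-\kappa)w_{jS}+\kappa h_j^2\,1\{S=\{j\}\}$, with $\kappa>0$ small. If $\{j\}\notin\mathcal U$, then $V_j(\mathcal U)$ does not increase. Otherwise $\mathcal U\supseteq\mathcal U_j$, and $V_j(\mathcal U)$ increases by

$$
-\frac{t_j}2\log\Big(1-\kappa\,\frac{h_j^2-w}{1-w}\Big),
$$

where $w$ is the old value of $w_j(\mathcal U)$. This increase is decreasing in $w$, so it is largest at $\mathcal U_j$, where it is positive. Thus $\mathcal U_j$ is still a maximizer, and every maximizer now contains it.

Next add a sufficiently small positive constant to every $\eta_S$. This makes $\mathcal U_j$ the unique maximizer. Finally, move a still smaller weight from $w_{j\{j\}}$ to $w_{j\emptyset}$. Proposition S3 now applies to a table arbitrarily close to $r$. ∎

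**Proof of Theorem 3.** Compare the model with the one in which $\bar\beta_2$ is replaced by $\bar\beta_1$. The diagonal accuracies agree. We have $E(\bar\beta_2\mid D_1)=\varphi E(\bar\beta_1\mid D_1)$, and likewise with the indices exchanged. Hence the off-diagonal values of $G^2$ are $\varphi^2$ times those of the second model. Necessity follows from Theorem 2.

For sufficiency, apply Theorem 2 to the table with off-diagonal entries $r_{ij}/\varphi^2$. Then obtain $\bar\beta_2$ from $\bar\beta_1$ by reversing the sign of each block independently with probability $(1-\varphi)/2$. The block signs in Section B.3 are uniform, so Condition 3 holds. ∎

## Appendix B: theoretical details

### B.1 Concavity of the information

We follow the Hamilton–Jacobi approach to inference (Chen, Mourrat and Xia, 2022; see Chen and Mourrat, 2026, for perceptron models). We combine it with a conditional central limit theorem, as in Reeves and Pfister (2019). Formula (7) below is the analogue of the formula of Barbier et al. (2019). We prove it for priors with a concentration property, and then reduce an arbitrary prior to that case.

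Put $\theta_k=\Sigma_k^{1/2}\beta_k/\sigma_k$, absorb $\sigma_k$ into $g_k$, and write $x$ for $x_0$. Then $y=g_k(x^T\theta_k+\xi)$ with $\xi\sim N(0,1)$.

For $\gamma=(\mathbf t,\mathbf s)\in[0,\infty)^{2K}$, let $D_\gamma$ consist of all the $D_k(t_k)$ and the auxiliary observations

$$
Y_k(r)=r\theta_k+W_k(r),\qquad 0\le r\le Ns_k,
$$

where the $W_k$ are independent Brownian motions in $\mathbb R^p$. Define

$$
\imath_\gamma=\log\frac{P(D_\gamma\mid\theta)}{P(D_\gamma)},\qquad f_N(\gamma)=\frac{E\imath_\gamma}N,\qquad e_{N,k}(\gamma)=E\|\theta_k-E(\theta_k\mid D_\gamma)\|^2 .
$$

Then $F_N=f_N(\cdot,0)$. We use three standard facts.

* **(F1)** The information is nondecreasing and concave in each sample size. One individual contributes at most $\frac12\log(1+E\|\theta_k\|^2)$.
* **(F2)** For bounded $\theta$, the function $f_N(\mathbf t,\cdot)$ is jointly concave and $\partial_{s_k}f_N=e_{N,k}/2$. These are the Gaussian-channel results of Payaró and Palomar (2009) and Guo et al. (2005), applied conditionally on the individuals.
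* **(F3)** A log likelihood ratio $L$, evaluated under its numerator, satisfies $E\exp(-L)\le1$. Hence $EL_-^2\le2$ and $E|L|\le EL+2$.

**Lemma S1.** *Let $P_w$ be the law of $g(w+\xi)$, let $P_\mu=\int P_w\,\mu(dw)$, and let $J(\mu)=I\{w;g(w+\xi)\}$ for $w\sim\mu$.*

*(a) $E_{P_w}\log^2(dP_w/dP_\mu)\le3+\int(w-w')^4\mu(dw')$.*

*(b) $J$ is weakly continuous on each set $\{\mu:\int w^4d\mu\le A\}$.*

*(c) Let $V\sim N(0,1)$. The function $\Psi(e)=EJ\{N(\sqrt{\rho-e}\,V,e)\}$ is continuous, nondecreasing and concave on $[0,\rho]$, and $0\le\Psi(e)\le e/2$.*

*Proof.* (a) The negative part is covered by (F3). The positive part is the $f$-divergence for the convex function $z(\log_+z)^2$. By convexity and data processing, it is at most the $\mu$-average of the same divergence between $N(w,1)$ and $N(w',1)$. The latter is at most $(w-w')^4/4+(w-w')^2$.

(b) Given $\mu_m\to\mu$, couple $w_m\to w$ almost surely. The densities $p_w=dP_w/dP_0$ are positive, and $\|p_w-p_{w'}\|_{L^1(P_0)}\le|w-w'|$. Thus $p_{w_m}\to p_w$ and $p_{\mu_m}\to p_\mu$ in $L^1$ of the product space. It follows that $E\int p_{w_m}\log(p_{w_m}/p_{\mu_m})\,dP_0$ converges to its counterpart when the logarithm is clipped at $\pm T$. By (a), the clipping error is at most $(3+16A)/T$.

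(c) The bounds and continuity follow from $J(\mu)\le{\rm Var}(\mu)/2$ and (b). Write $w=\zeta_1+\cdots+\zeta_m$ with i.i.d. $N(0,\rho/m)$ terms, and let $y=g(w+\xi)$. Then

$$
\Psi(\rho-l\rho/m)=I(w;y)-I(\zeta_1,\ldots,\zeta_l;y).
$$

By independence and exchangeability, the increments of the last term are $I(\zeta_m;y,\zeta_1,\ldots,\zeta_l)$. These are nonnegative and nondecreasing in $l$. This gives monotonicity and concavity on every such grid, and hence everywhere. ∎

**Lemma S2.** *If $\max_k\|\theta_k\|^2\le R$ almost surely, then $E(\imath_\gamma\mid\theta)$ and ${\rm Var}(\imath_\gamma\mid\theta)$ both lie in $[0,C_RN\|\gamma\|_1]$.*

*Proof.* The conditional mean is a Kullback–Leibler divergence from a mixture. Convexity and data processing bound it by $2RN\|\gamma\|_1$.

For the variance, tensorize over the individuals and the endpoints $Y_k(Ns_k)$. Deleting one individual changes $\imath_\gamma$ by $\log(dP_w/dP_\mu)(y)$. Here $w=x^T\theta_k$, and $\mu$ is the law of $x^T\theta_k'$ for $\theta'$ drawn from the posterior given the other data. That posterior is independent of $x$, so Lemma S1(a) bounds the second moment of the change by $C_R$.

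The gradient of $\imath_\gamma$ in the standardized noise of $Y_k(Ns_k)$ has squared norm at most $4RNs_k$. The Gaussian Poincaré inequality completes the proof. ∎

Call a sequence or subsequence of priors *regular* if it has the following two properties.

* **(R1)** Uniformly on the support, $\|\theta_k\|^2\to\rho_k$ for some constants $\rho_k$. Unless $x$ is Gaussian, $\|\theta_k\|_\infty\to0$ uniformly as well.
* **(R2)** $E|\imath_\gamma-E\imath_\gamma|=o(N)$ for every fixed $\gamma$.

For a regular sequence, (F1), (F2) and the Arzelà–Ascoli argument show that every subsequence has a further subsequence along which $f_N\to f$ pointwise. The limit is nonnegative, Lipschitz, concave in $\mathbf s$ and concave in each $t_k$. Its slope in $s_k$ lies in $[0,\rho_k/2]$. Let $\Psi_k$ be the function in Lemma S1(c) for $g_k$ and $\rho_k$.

**Lemma S3.** *Suppose $t_k,s_k>0$ and both $\partial_{t_k}f$ and $\partial_{s_k}f$ exist at $\gamma$. Then $e_{N,k}(\gamma)\to2\partial_{s_k}f(\gamma)$, and at $\gamma$*

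$$
\partial_{t_k}f=\Psi_k(2\partial_{s_k}f).\tag{6}
$$

*Proof.* Freeze the other coordinates, drop the index $k$, and put $e=2\partial_sf$. Let $R$ bound $\|\theta\|^2$. Concavity gives

$$
e_N(s)\to e,\qquad I(\theta;y\mid x,D_\gamma)\to\partial_tf,\qquad \lim_{\delta\downarrow0}\limsup_N\{e_N(s)-e_N(s+\delta)\}=0 .
$$

Let $\hat\theta_r$ be the posterior mean when $Y$ is observed up to time $r$, and let $\hat\theta=\hat\theta_{Ns}$. Itô's formula gives the pointwise identity of Venkat and Weissman (2012),

$$
\imath_{s+\delta}-\imath_s=\frac12\int_{Ns}^{N(s+\delta)}\|\theta-\hat\theta_r\|^2dr+\int_{Ns}^{N(s+\delta)}(\theta-\hat\theta_r)^TdW(r).
$$

On this range, $E\|\hat\theta_r-\hat\theta\|^2\le e_N(s)-e_N(s+\delta)$. Therefore

$$
E\Big|\|\theta-\hat\theta\|^2-\frac{2(\imath_{s+\delta}-\imath_s)}{N\delta}\Big|\le C(N\delta)^{-1/2}+C\{e_N(s)-e_N(s+\delta)\}^{1/2}.
$$

Apply (R2), and let $N\to\infty$ and then $\delta\downarrow0$. This gives $\|\theta-\hat\theta\|^2\to e$ in $L^1$. Taking conditional expectations and using (R1) gives $\|\hat\theta\|^2\to\rho-e$ in $L^1$.

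Let $\Gamma$ be the posterior covariance of $\theta$ at $\gamma$. The best linear update from the extra observation has error ${\rm tr}\{\Gamma(I+N\delta\Gamma)^{-1}\}$. Since $\|\Gamma\|\le R$,

$$
E\,{\rm tr}\,\Gamma^2\le\{R+(N\delta)^{-1}\}\{e_N(s)-e_N(s+\delta)\}.
$$

Hence $E\,{\rm tr}\,\Gamma^2\to0$. If $a,a'$ are conditionally independent posterior draws of $\theta-\hat\theta$, then $E(a^Ta')^2=E\,{\rm tr}\,\Gamma^2$. It follows that $\|a-a'\|^2\to2e$ in probability.

For bounded $v$ we have $E_x\exp(\mathrm ix^Tv)=\exp(-\|v\|^2/2)+o(1)$, uniformly as $\|v\|_\infty\to0$. There is no error term if $x$ is Gaussian. So, by (R1), the function $\phi_N(z)=E\{\exp(\mathrm izx^Ta)\mid x,D_\gamma\}$ satisfies

$$
E\phi_N(z)\to\exp(-z^2e/2),\qquad E|\phi_N(z)|^2\to\exp(-z^2e).
$$

Thus $\phi_N(z)\to\exp(-z^2e/2)$ in $L^2$ for every $z$. The posterior law of $x^Ta$ therefore converges weakly in probability to $N(0,e)$. Also, $x^T\hat\theta$ converges in law to $N(0,\rho-e)$.

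Consequently the posterior law $\mu_N$ of $x^T\theta$, viewed as a random measure, converges in law to $N(\sqrt{\rho-e}\,V,e)$. Since $E\int w^4d\mu_N\le C$, the fourth moments are tight and $J(\mu_N)$ is bounded in $L^2$. Lemma S1(b) yields $I(\theta;y\mid x,D_\gamma)=EJ(\mu_N)\to\Psi(e)$. ∎

**Lemma S4.** *The function $f(\cdot,0)$ is concave.*

*Proof.* Extend $\Psi_k$ by $e/2$ for $e<0$ and by $\Psi_k(\rho_k)$ for $e>\rho_k$. The extension is concave and nondecreasing. Put $f^*(\mathbf e)=\sup_{\mathbf s\ge0}\{f(0,\mathbf s)-\mathbf s^T\mathbf e/2\}$. By continuity, it suffices to prove, for $\mathbf t$ with positive entries, that

$$
f(\mathbf t,0)=\inf_{\mathbf e\in\mathbb R^K}\Big\{f^*(\mathbf e)+\sum_kt_k\Psi_k(e_k)\Big\}.\tag{7}
$$

*Upper bound.* Fix $\mathbf e$, and let $r_k/2\ge0$ be a supergradient of $\Psi_k$ at $e_k$. By (6), almost everywhere,

$$
\partial_{t_k}f-r_k\partial_{s_k}f\le\Psi_k(e_k)-r_ke_k/2 .
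$$

Integrate along the segment from $(0,(t_kr_k)_k)$ to $(\mathbf t,0)$. This is valid for almost every positive translate of the segment, and hence for the segment itself by continuity. We obtain $f(\mathbf t,0)\le f^*(\mathbf e)+\sum_kt_k\Psi_k(e_k)$.

*Lower bound.* For small $\varepsilon,\kappa>0$, let

$$
\Psi_k^\varepsilon(e)=\Psi_k(e)-\varepsilon(e-\rho_k-1)^2,\qquad L_k(r)=\max_e\{\Psi_k^\varepsilon(e)-re/2\}.
$$

The maximizer $e_k(r)$ is unique, and $e_k(0)=\rho_k+1$. The function $L_k$ is differentiable with $L_k'(r)=-e_k(r)/2$. Taking $e=-2$ shows that $L_k(r)\ge r-C$. Hence

$$
H(\mathbf u,\mathbf s)=f(\mathbf u,\mathbf s)+\sum_k\Big\{(t_k-u_k)L_k\Big(\frac{s_k}{t_k-u_k}\Big)+\frac\kappa{t_k-u_k}\Big\}
$$

attains its minimum over $0\le u_k<t_k$ and $s_k\ge0$.

At a minimizer every $s_k$ is positive, because at $s_k=0$ the right derivative of $H$ is at most $-1/2$. A concave function of one variable is differentiable at any interior point where a differentiable function touches it from below. So $\partial_{s_k}f=e_k/2$ at the minimizer, where $e_k=e_k\{s_k/(t_k-u_k)\}$. In particular, $e_k\in[0,\rho_k]$.

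If some $u_k$ were positive, the same argument would give

$$
\partial_{t_k}f=\Psi_k^\varepsilon(e_k)-\kappa/(t_k-u_k)^2<\Psi_k(e_k),
$$

contradicting (6). Thus $\mathbf u=0$.

The concave function $f(0,\cdot)$ then has gradient $\mathbf e/2$ at $\mathbf s$, so $f^*(\mathbf e)=f(0,\mathbf s)-\mathbf s^T\mathbf e/2$. Therefore

$$
\min H\ge f^*(\mathbf e)+\sum_kt_k\Psi_k(e_k)-C\varepsilon .
$$

Evaluating $H$ at $u_k=t_k-\sqrt\kappa$ and $\mathbf s=0$ gives $\min H\le f(\mathbf t,0)+C\sqrt\kappa$. Letting $\kappa,\varepsilon\to0$ proves (7). ∎

**Proof of Proposition S1.** By Lemma S4, $\liminf\Delta_N\ge0$ along every regular sequence.

*Bounded priors.* Suppose $\max_k\|\theta_k\|^2\le R$. If $x$ is not Gaussian, suppose also that $\max_k\|\theta_k\|_\infty\to0$ uniformly. Let $m=\lceil\log N\rceil$ and $\mathcal G=\{0,1/m,\ldots,m\}^{2K}$. Let $T=T(\theta)$ list the integers

$$
\lfloor m\|\theta_k\|^2\rfloor\quad(k\le K),\qquad \lfloor N^{-1/2}E(\imath_\gamma\mid\theta)\rfloor\quad(\gamma\in\mathcal G).
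$$

By Lemma S2, the entropy of $T$ is at most $(\log N)^C$.

The information density for the prior conditioned on $T$ is

$$
\imath_\gamma^T=\imath_\gamma-\log\{P(D_\gamma\mid T)/P(D_\gamma)\}.
$$

The last logarithm has mean $I(T;D_\gamma)\le(\log N)^C$. By (F3) and Lemma S2,

$$
\sum_{\gamma\in\mathcal G}E|\imath_\gamma^T-E(\imath_\gamma^T\mid T)|\le\sqrt N(\log N)^{C'}.
$$

Call a value of $T$ *good* if the same sum, computed conditionally on that value, is at most $N^{2/3}$. By Markov's inequality, $T$ is good with probability tending to one.

Every sequence of good values has a subsequence along which the conditional priors are regular. Indeed, (R1) follows by compactness, because $T$ fixes each $\|\theta_k\|^2$ to within $1/m$. For (R2), round $\gamma$ down to $\gamma'\in\mathcal G$. The difference $\imath_\gamma^T-\imath_{\gamma'}^T$ is a conditional log likelihood ratio with mean $O(N/m)$. By (F3), it is $o(N)$ in $L^1$.

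Hence the smallest $\Delta_N$ among the good conditional priors is at least $-o(1)$. The conditional values of $\Delta_N$ are uniformly bounded, and

$$
0\le I(\theta;D_\gamma)-I(\theta;D_\gamma\mid T)\le(\log N)^C .
$$

Averaging over $T$ proves the claim for bounded priors.

*General priors.* Let $A$ be the event $\max_k\|\theta_k\|^2\le R$. If $x$ is not Gaussian, also require $\max_k\|\theta_k\|_\infty\le\varepsilon_N$, where $\varepsilon_N\to0$ slowly. Then $q=P(A^c)\le C/R+o(1)$. Write $F_N^A$ for the information function of the prior conditioned on $A$. Conditioning on $1_A$ and applying (F1) on $A^c$ gives

$$
0\le F_N-(1-q)F_N^A\le Cq\log(1+C/q)+N^{-1}\log2\tag{8}
$$

on bounded sets. Let $N\to\infty$ and then $R\to\infty$. ∎

### B.2 Squared accuracy

The next lemma shows that a few extra individuals can replace a small amount of side information. Its proof is a standard PAC-Bayesian argument (Catoni, 2007).

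**Lemma S5.** *Consider one population with identity link and $\|\theta\|^2\le R$. Let $D$ and $U$ be observations, and let $D'$ consist of $m$ further individuals. Then*

$$
{\rm mmse}(\theta\mid D,D')\le{\rm mmse}(\theta\mid D,U)+C_R\{I(\theta;U\mid D)/m\}^{1/2},
$$

*where* mmse *is the mean squared error of the posterior mean.*

*Proof.* Let $\mu$ and $\nu$ be the laws of $E(\theta\mid D,U)$ given $D$ and given $(D,\theta)$, respectively. Then $E\,{\rm KL}(\nu\|\mu)\le I(\theta;U\mid D)$.

For $\|b\|^2\le R$, let $\hat Q(b)$ be the average of $(y-x^Tb)^2$ over $D'$, and let $Q(b)=1+\|\theta-b\|^2$. The summands are nonnegative with bounded second moment. So, for $\lambda>0$,

$$
E[\exp\{\lambda m(Q(b)-\hat Q(b))\}\mid\theta,D]\le\exp(C\lambda^2m).
$$

The measure $\hat\nu\propto\exp(-\lambda m\hat Q)\mu$ minimizes $\nu'(\hat Q)+{\rm KL}(\nu'\|\mu)/(\lambda m)$ over $\nu'$. Apply the Donsker–Varadhan inequality and then compare $\hat\nu$ with $\nu$:

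$$
E\hat\nu(Q)\le E\Big\{\hat\nu(\hat Q)+\frac{{\rm KL}(\hat\nu\|\mu)}{\lambda m}\Big\}+C\lambda\le1+{\rm mmse}(\theta\mid D,U)+\frac{I(\theta;U\mid D)}{\lambda m}+C\lambda .
$$

Estimate $\theta$ by the mean of $\hat\nu$, which depends only on $(D,D')$. Jensen's inequality and the best choice of $\lambda$ finish the proof. ∎

**Proof of Proposition S2.** The bound $\ell_{ij}\le\tilde\ell_{ij}$ holds because the Gaussian law maximizes entropy at a given variance. The second claim involves only population $j$, so we take $K=1$.

*Concentration of the effects.* Any two events of probability at least $\varepsilon$ contain values of $\theta$ at distance $o(1)$ from each other. To see this, intersect both events with $\{\|\beta\|_4^4\le C_\varepsilon/p\}$, keeping probability at least $\varepsilon/2$. By McDiarmid's inequality for Hamming distance, they contain vectors that differ in $O(\sqrt p)$ groups. By Cauchy–Schwarz, the squared distance between these vectors is $O(p^{-1/4})$.

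Thus uniformly Lipschitz functions of $\theta$ concentrate in probability. Since $E\|\theta\|^4\le C$, we get $\|\theta\|^2\to h^2/\sigma^2$ in probability. Condition on an event of probability $1-o(1)$ on which (R1) holds. The conditioned prior $\Pi$ keeps the concentration property.

*Regularity of $\Pi$.* Write the observations as $A\theta+\zeta$, where $A$ stacks the genotypes and $\sqrt{Ns}\,I_p$, and $\zeta$ is standard Gaussian. Then

$$
\imath_\gamma=-\log\int\exp\{-\tfrac12\|A(\theta-\theta')+\zeta\|^2\}\,\Pi(d\theta')-\tfrac12\|\zeta\|^2 .
$$

The exponential tilt lowers the mean of $\|A(\theta-\theta')+\zeta\|^2$. So the derivative of $\imath_\gamma$ in $\theta$ along $v$ is at most

$$
\|Av\|\Big\{\int\|A(\theta-\theta')+\zeta\|^2\,\Pi(d\theta')\Big\}^{1/2}
$$

in absolute value. For $\theta$ in a fixed ball, this has expectation at most $CN\|v\|$. Hence $N^{-1}E(\imath_\gamma\mid\theta)$ is bounded and Lipschitz, and it concentrates. Together with Lemma S2, this gives (R2).

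*Conclusion.* Given any subsequence, pass to a further one along which $f_N\to f$ for $\Pi$. By (8), $F_N\to f(\cdot,0)$ for the original prior too.

Write $t''=t+2\delta$. Let $\bar e$ be the upper limit of ${\rm mmse}\{\theta\mid D(t'')\}$ under the original prior. The posterior mean under $\Pi$ is bounded and $E\|\theta\|^4\le C$, so $\bar e$ is at most the corresponding upper limit under $\Pi$.

Apply Lemma S5 with $D=D(u)$ and $U=Y(Ns)$, and then Lemma S3. For almost every $(u,s)$ with $u\in(t,t+\delta)$, this gives $\bar e\le2\partial_sf(u,s)+C\sqrt{s/\delta}$. Here $\Psi(e)=\frac12\log(1+e)$, so (6) yields

$$
\tfrac12\log(1+\bar e)\le\partial_tf(u,s)+C\sqrt{s/\delta}.
$$

Average over $u$ and let $s\downarrow0$. We obtain

$$
\limsup\tilde\ell_{jj}(t'')=\tfrac12\log(1+\bar e)\le\frac{f(t+\delta,0)-f(t,0)}\delta\le\liminf\ell_{jj}(t).\qquad∎
$$

### B.3 Construction of the LD matrices

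**Proof of Proposition S3.** The effects will form a sparse superposition code (Joseph and Barron, 2012). The LD is chosen so that each population can locate a causal variant only in certain coordinates of its index. Constants below do not depend on the large parameter $\Lambda$.

*The model.* Take $B=\lceil N/\Lambda\rceil$ blocks. Index the variants in a block by

$$
z=(z_S)_S\in\prod_S\{1,\ldots,\lceil\exp(\Lambda\eta_S)\rceil\},
$$

and put $z^S=(z_{S'})_{S'\supseteq S}$. In population $j$, the genotype at variant $z$ of block $l$ is

$$
h_j^{-1}\sum_S\sqrt{w_{jS}}\;\zeta(l,S,z^S),
$$

where the $\zeta$'s are independent standard normal variables. Within a block,

$$
\Sigma_j(z,z')=h_j^{-2}\sum_Sw_{jS}\,1\{z^S=z'^S\}.
$$

This matrix has unit diagonal. Its $S=\emptyset$ term is a positive multiple of the identity, so it is positive definite.

In each block choose a uniform location $Z_l$ and a uniform sign $\varsigma_l$, all independently. Let $b$ equal $\varsigma_l/\sqrt B$ at $Z_l$ and zero elsewhere. Set $\beta_j=h_jb$. Conditions 1 and 2 hold for each fixed $\Lambda$.

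The *pattern* of another configuration $b'$ relative to $b$ is $\mathcal P=(\mathcal A_l,\nu_l)_{l\le B}$. Here $\mathcal A_l=\{S:Z_l'^S=Z_l^S\}$, which is an up-set, and $\nu_l=\varsigma_l\varsigma_l'$. There are at most $\exp(CB)$ patterns. If $b'$ is drawn from the posterior given $D_i(t)$, then

$$
G_{ij}^2(t)=h_j^2\,E\,b'^T\Sigma_jb=E\,\frac1B\sum_l\nu_l\,w_j(\mathcal A_l).\tag{9}
$$

Fix $i$. Write $(X,\mathbf y)=D_i(t)$, $n=\lfloor tN\rfloor$ and $w=w_i$. Let $V$ be $V_i$ with $t_i$ replaced by $t$. For $t$ near $t_i$, the up-set $\mathcal U_i$ maximizes $V$ with a gap bounded away from zero.

Let $\phi_v$ denote the $N(0,vI_n)$ density, and let $\Pi$ be the prior. The posterior probability of a pattern $\mathcal P$ is $\mathcal Z_{\mathcal P}/\mathcal Z$, where

$$
\mathcal Z_{\mathcal P}=\sum_{b'\text{ with pattern }\mathcal P}\Pi(b')\,\phi_{\sigma_i^2}(\mathbf y-h_iXb'),\qquad \mathcal Z=\sum_{\mathcal P}\mathcal Z_{\mathcal P}.
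$$

*Upper bound on $\mathcal Z_{\mathcal P}$.* Regard each $\zeta$ as a vector over the $n$ individuals. Define

$$
q=\frac1B\sum_lw(\mathcal A_l),\qquad q_-=\frac1B\sum_{l:\nu_l=-1}w(\mathcal A_l),\qquad v_{\mathcal P}=\frac1{\sqrt B}\sum_l\nu_l\varsigma_l\sum_{S\in\mathcal A_l}\sqrt{w_S}\,\zeta(l,S,Z_l^S).
$$

Let $\mathcal F$ be generated by $b$, the errors and all the $\zeta(l,S,Z_l^S)$. For $b'$ with pattern $\mathcal P$, the vector $h_iXb'-v_{\mathcal P}$ has law $N\{0,(h_i^2-q)I_n\}$ given $\mathcal F$. Hence

$$
E(\mathcal Z_{\mathcal P}\mid\mathcal F)\le\exp\Big\{-\Lambda\sum_l\eta(\mathcal A_l)\Big\}\,\phi_{1-q}(\mathbf y-v_{\mathcal P}).
$$

Also, $\mathbf y-v_{\mathcal P}\sim N\{0,(1-q+4q_-)I_n\}$.

Use Markov's inequality, the tail bound $P\{\chi_n^2\le n(1-a)\}\le\exp(-na^2/4)$ with $a=C\Lambda^{-1/2}$, and a union bound. Put $c_t=\frac t2\{1+\log(2\pi)\}$. With probability tending to one, every pattern satisfies

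$$
\begin{aligned}
\frac1N\log\mathcal Z_{\mathcal P}+c_t&\le-\frac1B\sum_l\eta(\mathcal A_l)-\frac t2\log(1-q)-2tq_-+C\Lambda^{-1/2}\\
&\le\frac1B\sum_lV(\mathcal A_l)-2tq_-+C\Lambda^{-1/2}.
\end{aligned}\tag{10}
$$

The second step uses the convexity of $-\log(1-q)$.

*Lower bound on $\mathcal Z$.* Let $O$ record all the true signs and the coordinates $Z_{l,S}$ with $S\in\mathcal U_i$. Then

$$
\mathcal Z\ge\Pi(O)\,p(\mathbf y\mid X,O),\qquad \Pi(O)\ge\exp\{-\Lambda B\eta(\mathcal U_i)-CB\}.
$$

Let $v_*$ be the vector $v_{\mathcal P}$ for the pattern that equals $(\mathcal U_i,+1)$ in every block. It is a function of $(\zeta,O)$.

Given $(\zeta,O)$, the true density of $\mathbf y$ is $p(\mathbf y\mid X,O)$, and $\phi_{1-w(\mathcal U_i)}(\mathbf y-v_*)$ is another density. By Markov's inequality, the latter is at most $\exp(B)$ times the former with probability tending to one. Since $\mathbf y-v_*\sim N[0,\{1-w(\mathcal U_i)\}I_n]$, the law of large numbers gives

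$$
\frac1N\log\mathcal Z+c_t\ge V(\mathcal U_i)-C/\Lambda\tag{11}
$$

with probability tending to one.

*Conclusion.* By (10), (11) and the count of patterns, the posterior concentrates on patterns with

$$
\frac1B\sum_l\{V(\mathcal U_i)-V(\mathcal A_l)\}+2tq_-\le C'\Lambda^{-1/2}.
$$

The maximizer $\mathcal U_i$ is unique and $w(\mathcal U_i)>0$. So, in such a pattern, all but a fraction $O(\Lambda^{-1/2})$ of the blocks have $(\mathcal A_l,\nu_l)=(\mathcal U_i,+1)$. By (9),

$$
\limsup_N|G_{ij}^2(t)-w_j(\mathcal U_i)|\le C''\Lambda^{-1/2}
$$

for all $j$ and all $t$ near $t_i$. Taking $\Lambda$ large completes the proof. ∎
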